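# The Value of Labeled Data in Quickest Detection of Small Wasserstein Changes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quickest detection of a change from a known distribution $Q$ to an unknown distribution $P$ is studied when $n$ labeled samples from $P$ are available in advance. Here $Q$ has a positive $C^1$ density on $[0,1]^d$, and $P$ may be any probability measure on the cube at quadratic Wasserstein distance at least $\varepsilon$ from $Q$. The minimax Lorden delay, required to hold with a fixed probability over the labeled data, is determined to first order as $\varepsilon\to0$. The sample size $n$ is arbitrary, and the mean time to false alarm is assumed large compared with the delay. For $d\le3$ the minimax delay equals the worst-case delay for known $P$, so labeled data bring no first-order gain. The same is shown for $d=4$ outside a polylogarithmic range of the parameters. For $d\ge5$ the information per observation is reduced by an explicit factor with two phases, which depends on the sample size in units of $n_*\asymp\varepsilon^{-(d-2)}$. The constant in $n_*$ is expressed through the spectral gap of $Q$, an integral of its density, and a universal constant defined by a transport–entropy problem for random measures.

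## 1. Introduction

In quickest change detection (QCD), observations arrive one at a time, and an alarm should be raised soon after their distribution changes and rarely before. When both distributions are known, the CuSum test is optimal (Page, 1954; Lorden, 1971; Moustakides, 1986). When the post-change distribution lies in a known convex class, the CuSum test built on a least favorable member is asymptotically minimax (Molloy and Ford, 2017). It is exactly minimax under a stochastic ordering condition (Unnikrishnan, Veeravalli, and Meyn, 2011).

Often the only knowledge of the post-change distribution $P$ is a labeled sample. Xie, Liang, and Veeravalli (2023) place a Wasserstein ball of radius $r$ around the empirical measure of this sample and derive the corresponding distributionally robust (DR) CuSum test. Under a transportation inequality with constant $c$, they bound its delay asymptotically by $2c\log\gamma/(\mathsf W(P,Q)-2r)^2$ with high probability over the sample, where $\gamma$ is the mean time to false alarm. To cover a change of size $\varepsilon$, their guarantee asks for order $\varepsilon^{-(d+2)}$ samples. This leaves open how much labeled data is really needed, and what delay is achievable with less.

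These questions are not settled by letting $\gamma\to\infty$ with $P$ fixed. In that limit a test can learn $P$ online at no first-order cost (see, e.g., Liang and Veeravalli, 2023; Ramdas, 2026). The sample size, the size of the change and the false alarm constraint must vary together.

The closest results concern hypothesis testing with fixed sample sizes. Without labeled data, uniformity testing in the order-one Wasserstein distance takes $\varepsilon^{-\max(2,d/2)}$ samples up to logarithms (Deng, Li, and Wu, 2017; see also Do Ba et al., 2011, and Lee, Kim, and Park, 2026). Under total variation separation, the trade-off between labeled and unlabeled samples is known up to constants (Huang and Meyn, 2012; Gerber and Polyanskiy, 2022; Gerber, Han, and Polyanskiy, 2023). Huang and Meyn (2013) found the exact error exponent of uniformity testing on a large alphabet with few samples, using coincidence-type statistics. Together these works suggest the orders of magnitude below. They do not give first-order constants under Wasserstein separation, where an alternative can divide its distance from $Q$ among spatial scales.

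In this paper, we find the first-order minimax delay over all $P$ with $\mathsf W(P,Q)\ge\varepsilon$. Throughout, $Q$ has a positive $C^1$ density on the unit cube, $\varepsilon\to0$, and $\gamma$ is large compared with the delay. Our contributions are the following.

1. We give a formula for the minimax delay that holds for every $n$ (Theorem 3.1). It covers all $d\ne4$, and $d=4$ outside a polylogarithmic range. It rests on an exact error exponent, with a strong converse, for Wasserstein testing with labeled data (Theorem 3.2).
2. We determine when the worst-case delay $D_0$ for known $P$ is attainable to first order. For $d\le3$ no labeled data are needed. For $d\ge5$ it is attainable if and only if $n+D_0\gg\varepsilon^{-(d-2)}$.
3. We identify least favorable changes. For $d\ge5$ they combine a smooth tilt of $Q$ with a random rearrangement of mass at scale $\varepsilon$. The tilt is absent below a critical sample size.

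Section 2 formulates the problem and Section 3 states the results. Section 4 constructs the test and Section 5 the least favorable distributions. Section 6 concludes. Four lemmas are proved in the appendices.

## 2. Problem Setup

Let $\mathscr X=[0,1]^d$, with Lebesgue measure $\mu$. The pre-change distribution $Q$ is fixed and has a strictly positive density $q\in C^1(\mathscr X)$. The observations $X_1,X_2,\dots$ are independent, with law $Q$ before an unknown time $\nu$ and law $P$ from time $\nu$ on. Writing $\mathsf W$ for the Euclidean Wasserstein distance of order two, we assume only that $P$ belongs to
$$\mathcal P_\varepsilon=\{P\text{ a probability measure on }\mathscr X:\ \mathsf W(P,Q)\ge\varepsilon\}.$$
An independent training sample $\omega\sim P^{\otimes n}$, $n\ge0$, is given in advance. A test is a stopping time $\tau_\omega$ depending measurably on $\omega$.

### 2.1. QCD Optimization Problem

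*False Alarm Measure.* Let $\mathcal C(\gamma)$ be the set of tests with $\mathbb E_\infty[\tau_\omega]\ge\gamma$ for every $\omega$, where $\mathbb E_\infty$ denotes expectation when there is no change.

*Delay Measure.* For a fixed training sample we use Lorden's delay,
$$\mathsf{WADD}^P(\tau_\omega)=\sup_{\nu\ge1}\operatorname{ess\,sup}\ \mathbb E^P_\nu\big[(\tau_\omega-\nu+1)^+\mid X_1,\dots,X_{\nu-1}\big].$$

*Minimax Delay.* As in Xie, Liang, and Veeravalli (2023), the delay guarantee must hold with a prescribed probability over the training sample. For fixed $\delta\in(0,1)$, let
$$D^*(n,\varepsilon,\gamma)=\inf_{\tau\in\mathcal C(\gamma)}\ \sup_{P\in\mathcal P_\varepsilon}\ \inf\big\{t:\ P^{\otimes n}\big(\mathsf{WADD}^P(\tau_\omega)\le t\big)\ge1-\delta\big\}.$$

### 2.2. Notation and Transport Estimates

We write $Pf=\int f\,dP$, $|P|$ for total mass, and $\|\cdot\|$ for the total variation norm. The distance $\mathsf W$ is also used for finite measures of equal mass. Limits are taken along sequences with $\varepsilon\to0$. The constant $C$ and the constants in $\lesssim$ depend only on $Q$. Those in $O(\cdot)$ may depend on anything held fixed along the sequence.

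We use two standard facts about measures on a cube of side $h$.

**(W1)** For probability measures, $\mathsf W(\alpha,\beta)\le2\sup\{|\alpha f-\beta f|:\beta|\nabla f|^2\le1\}$ (Peyre, 2018, Theorem 1). By the Poincaré inequality, $\mathsf W^2(\alpha,\beta)\lesssim h^2\chi^2(\alpha\|\beta)$ if the density of $\beta$ varies by a factor at most $C$.

**(W2)** Replacing $(\alpha,\beta)$ by $(\alpha',\beta')$ changes $\mathsf W^2$ by at most $dh^2(\|\alpha-\alpha'\|+\|\beta-\beta'\|)$. To see this, thin a coupling until it fits both pairs and match the remainder arbitrarily.

Let $\mathcal D_j$ be the partition of $\mathscr X$ into dyadic cubes of side $2^{-j}$. For a finite measure $P$ set
$$P_j=\sum_{B\in\mathcal D_j}P(B)\,Q(\cdot\mid B),\qquad \Delta_j(P)=\sum_{B\in\mathcal D_j}\frac{(P(B)-Q(B))^2}{P(B)+Q(B)}.$$
The following version of the usual dyadic bound is proved in Appendix A.

**Lemma 2.1.** *We have $\mathsf W^2(P,P_j)\le d\,4^{-j}|P|$ and $\mathsf W(P_j,P_{j-1})\lesssim2^{-j}\Delta_j(P)^{1/2}$.*

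## 3. Asymptotically Minimax Delay

### 3.1. Two Information Constants

Smooth changes are governed by the spectral gap
$$\lambda=\inf\{Q|\nabla f|^2:\ f\text{ smooth on }\mathscr X,\ Qf=0,\ Qf^2=1\}>0 .$$
Changes at scale $\varepsilon$ are seen through pairs of nearby samples, which leads to the second constant. Let $\Phi(t)=t\log t-t+1$.

**Definition 3.1.** A random finite measure $\xi$ on $\mathscr X$ is *admissible* if $\mathbb E\xi=\mu$. Its *pair entropy* and *transport cost* are
$$H(\xi)=\iint\Phi(\rho)\,d\mu\,d\mu,\qquad w(\xi)=\mathbb E\,\mathsf W^2(\xi,|\xi|\mu).$$
Here $\rho$ is the density of $\mathbb E[\xi\otimes\xi]$, and $H(\xi)=\infty$ if there is none. For $d\ge5$ let
$$\kappa_d=\lim_{t\downarrow0}\ \inf\Big\{\frac{H(\xi)}{w(\xi)^{d/2}}:\ \xi\text{ admissible},\ 0<H(\xi)\le t\Big\}.$$

The limit exists by monotonicity. In the next lemma, proved in Appendix A, $\xi_j$ is the dyadic average of $\xi$ formed with $\mu$ in place of $Q$.

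**Lemma 3.1.** *Let $d\ge5$. Then $0<\kappa_d<\infty$. If $\xi$ is admissible, $H(\xi)=\sigma^d$, and $2^j\sigma\le1$ for an integer $j\ge0$, then*
$$\iint|\rho-1|\,d\mu\,d\mu\lesssim\sigma^{d/2},\qquad \mathbb E\,\mathsf W^2(\xi_j,|\xi|\mu)\lesssim\sigma^2(2^j\sigma)^{d/2-2}.$$

For $d\ge5$ define
$$Z=\int q^{\frac{d-4}{d-2}}\,d\mu,\qquad K=\kappa_dZ^{1-d/2},\qquad n_*=\frac{\lambda}{dK\varepsilon^{d-2}},$$
and the efficiency function
$$e_d(z)=\begin{cases}2z/d,&0\le z\le1,\\[2pt] 1-(1-2/d)\,z^{-2/(d-2)},&z\ge1.\end{cases}$$
The integral $Z$ comes from an allocation problem similar to the one behind Zador's (1982) quantization formula.

For $n$ training samples and $m$ online samples, put $N=n+m/2$ and
$$F(n,m)=\frac{\lambda\varepsilon^2m}{2}\times\begin{cases}1,&d\le4,\\ e_d(N/n_*),&d\ge5.\end{cases}$$
For $d\ge5$, elementary calculus gives
$$F(n,m)=m\cdot\min\Big\{\frac{\lambda v^2}{2}+NKu^d:\ u,v\ge0,\ u^2+v^2\ge\varepsilon^2\Big\}.\tag{3.1}$$
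The minimum is attained at $u^2=\varepsilon^2\min\{1,(n_*/N)^{2/(d-2)}\}$. In the proofs, $v$ is the size of the smooth part of the change and $u$ is the size of its fine-scale part. In every dimension, $cF(n,m)\le F(n,cm)\le c^2F(n,m)$ for $c\ge1$.

### 3.2. Main Result

**Theorem 3.1 (Minimax Delay).** *Let $\varepsilon\to0$, with $n$ and $\gamma$ varying arbitrarily, and let $D$ be the unique positive solution of*
$$F(n,D)=\log(\gamma/D).$$
*Suppose that $L:=\log(\gamma/D)\to\infty$. If $d=4$, suppose also that $(n\varepsilon^2+L)/\log^5(1/\varepsilon)\to\infty$. Then, for every fixed $\delta\in(0,1)$,*
$$D^*(n,\varepsilon,\gamma)=D\,(1+o(1)).$$

If $\log\gamma\gg\log(1/\varepsilon)$, then $L\sim\log\gamma$. To compare with the case of known $P$, let $D_0$ solve $\lambda\varepsilon^2D_0/2=\log(\gamma/D_0)$.

**Corollary 3.1 (Required Amount of Labeled Data).** *Under the conditions of Theorem 3.1, the worst-case optimal delay for known $P$ satisfies*
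$$\sup_{P\in\mathcal P_\varepsilon}\ \inf_{\tau:\,\mathbb E_\infty\tau\ge\gamma}\mathsf{WADD}^P(\tau)\sim D_0.$$
*For $d\le4$ we have $D^*\sim D_0$. For $d\ge5$ we have $D^*\sim D_0$ if and only if $(n+D_0)\,\varepsilon^{d-2}\to\infty$.*

*Proof.* For $d\le4$, $D=D_0$. For $d\ge5$, $D\ge D_0$ and
$$\frac{D_0}{D}=e_d\Big(\frac{n+D/2}{n_*}\Big)\cdot\frac{L+\log(D/D_0)}{L},$$
which gives the criterion. For known $P$, the upper bound follows by applying Theorem 3.1 with $n=\lceil\varepsilon^{-d-2}\rceil$ and fixing a favorable $\omega$. The lower bound holds because, for this $n$, the least favorable distribution in Section 5 is a single measure that does not depend on the test. ∎

**Example 3.1.** Let $d\ge5$ and let $Q$ be uniform, so that $\lambda=\pi^2$ and $K=\kappa_d$. In the first phase, $n+D/2\le n_*$, we have
$$D=\sqrt{n^2+\frac{2L}{\kappa_d\varepsilon^d}}-n .$$
Once $n\gg D$, the delay in this phase is proportional to $L/n$. The phase ends at efficiency $2/d$, and further gains are slow. For $d=10$, efficiency $0.9$ requires $n+D/2=4096\,n_*$.

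**Remark 3.1 (Comparison with Wasserstein Balls).** If $P$ has a bounded density, every measure on $n$ points is at distance at least of order $n^{-1/d}$ from $P$. A bound in terms of $\mathsf W(P,Q)-2r$, for an empirical ball of radius $r$ containing $P$, therefore needs $n$ at least of order $\varepsilon^{-d}$. For $d\ge5$, Corollary 3.1 gives full efficiency as soon as $n\gg\varepsilon^{-(d-2)}$.

### 3.3. Reduction to an Error Exponent

A *block test* is a measurable map $\phi:\mathscr X^n\times\mathscr X^m\to[0,1]$. It has *level* $\alpha$ if $Q^{\otimes m}\phi(\omega,\cdot)\le\alpha$ for every $\omega$. Its *power* is $\inf_{P\in\mathcal P_\varepsilon}P^{\otimes(n+m)}\phi$.

**Theorem 3.2 (Error Exponent).** *Suppose that $\varepsilon\to0$ and $F=F(n,m)\to\infty$, and fix $\eta_0\in(0,1)$.*

*(i) If $d=4$, suppose that $N\varepsilon^2/\log^5(1/\varepsilon)\to\infty$. There are block tests of level $e^{-(1-\eta_0)F}$ whose power tends to one.*

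*(ii) The power of any sequence of block tests of level $e^{-(1+\eta_0)F}$ tends to zero.*

Parts (i) and (ii) are proved in Sections 4 and 5.

*Proof of Theorem 3.1.* Fix a small $\eta>0$, and note that $D\to\infty$.

For the upper bound let $m=\lceil(1+\eta)D\rceil$, so that $F(n,m)\ge(1+\eta)L$. Thresholding a test from part (i) at $1/2$ gives a nonrandomized test of level $\alpha=2e^{-(1+\eta/2)L}$ with power tending to one. Let $s=\lceil\eta D\rceil$. Apply the test to the windows $(X_{is+1},\dots,X_{is+m})$, $i\ge0$, and stop at the first rejection. Then $\mathbb P_\infty(\tau_\omega\le t)\le t\alpha/s$, so eventually
$$\mathbb E_\infty\tau_\omega\ge \frac{s}{2\alpha}\ge\frac\eta4\,\gamma\, e^{\eta L/2}\ge\gamma .$$
Let $\beta_P(\omega)$ be the rejection probability of a post-change window. Using disjoint windows after $\nu$ gives $\mathsf{WADD}^P(\tau_\omega)\le(m+s)/\beta_P(\omega)$. Since $\beta_P(\omega)\to1$ in probability, uniformly in $P$, we get $D^*\le(1+2\eta+o(1))D$.

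For the lower bound we use the window argument of Lai (1998). Let $m=\lfloor(1-\eta)D\rfloor$ and $\tau\in\mathcal C(\gamma)$. For each $\omega$ there is a first $\nu\in\{1,m+1,2m+1,\dots\}$ with $\mathbb P_\infty(\tau_\omega\ge\nu)>0$ and
$$\mathbb P_\infty(\tau_\omega<\nu+m\mid\tau_\omega\ge\nu)\le2m/\gamma,$$
since otherwise $\mathbb E_\infty\tau_\omega\le\gamma/2$. Let $\phi(\omega,x)$ be the probability that $\tau_\omega<\nu+m$, given $\tau_\omega\ge\nu$ and $(X_\nu,\dots,X_{\nu+m-1})=x$.

Since $F(n,m)\le(1-\eta)L$, this block test eventually has level $2e^{-L}\le e^{-(1+\eta)F(n,m)}$. By part (ii), there are $P\in\mathcal P_\varepsilon$ for which $\beta_P(\omega)=P^{\otimes m}\phi(\omega,\cdot)\to0$ in probability. As $\mathsf{WADD}^P(\tau_\omega)\ge m(1-\beta_P(\omega))$, we get $D^*\ge(1-\eta-o(1))D$. ∎

## 4. An Asymptotically Minimax Test

We prove Theorem 3.2(i) in a Poisson model. The data are the points $(t,X_t)$ of a Poisson process on $[-n,m]\times\mathscr X$. Its intensity is $dt\otimes P$ for $t\le0$. For $t>0$ it is $dt\otimes Q$ under the null and $dt\otimes P$ under the alternative.

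This suffices. With probability tending to one, the fixed samples are enough to simulate the model with parameters $(n-\eta N)^+$ and $(1-\eta)m$, and we accept the null otherwise. The exponent for these parameters is at least $(1-2\eta)^2F$.

### 4.1. The Test Statistic

A *score* is a bounded function $f_t(x)$, $0<t\le m$, determined by the points before time $t$. The likelihood ratio
$$E(f)=\exp\Big\{\sum_{0<t\le m}f_t(X_t)-\int_0^mQ(e^{f_t}-1)\,dt\Big\}$$
has mean one under the null, given the training points (Brémaud, 1981). We use three kinds of scores. Let $J_0=\lfloor\log_2(1/\varepsilon)\rfloor$.

*Histogram scores.* For $j\ge1$ put
$$\ell_j=1+\min\{j,|j-J_0|\},\qquad \zeta_j=\ell_j\varepsilon^2+\Big(\frac{\ell_jF\,2^{jd}}{mN}\Big)^{1/2},\qquad s_j=\min\{\tfrac18,\,N\zeta_j2^{-jd}\}.$$
For $B\in\mathcal D_j$, let $M_B$ count the points in $B$ during $[-n,m/2]$, an interval of length $N$. Set
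$$y_B=1-s_j+\frac{s_jM_B}{NQ(B)}.$$
The score $f^j$ is zero for $t\le m/2$, and afterwards equals $1-1/y_B$ on $B$. Let $E_0=\frac12\sum_je^{-\ell_j}E(f^j)$, whose null mean is at most one. The following lemma is proved in Appendix B.

**Lemma 4.1.** *If $P$ and $j$ vary so that $\Delta_j(P)/\zeta_j\to\infty$, then $\log E(f^j)/(\ell_jF)\to\infty$ in probability under the alternative.*

The other scores depend on an integer $r\in\mathbb Z$ through $J=J_0-r$ and $h=2^{-J}$. Let $\varsigma(x)\in\mathscr X$ be the relative position of $x$ within its cube of $\mathcal D_J$.

*Position scores.* These are $f(x)=c\,\mathbb 1\{x\in G,\ \varsigma(x)\in G'\}$, with $c$ rational and $G,G'$ dyadic cubes.

*Pair scores.* Fix levels $j_0$ and $b$, and a rational-valued function $\theta'$ that is constant on the cubes of $\mathcal D_{j_0}$. Fix also rationals $g_G(i,i')$ for $G\in\mathcal D_{j_0}$ and $i,i'\in\mathcal D_b$. Let $x^-$ be the latest point before time $t$ in the same cube of $\mathcal D_J$ as $x$. Set
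$$f_t(x)=\varepsilon\theta'(x)+g_G(i,i')\quad\text{when }x\in G,\ \varsigma(x^-)\in i,\ \varsigma(x)\in i'.$$
The second term is omitted if there is no such point.

Scores with $J<0$, and pair scores with $J<j_0$, are set to zero. The position and pair scores have a countable parameter set that does not depend on $(n,m,\varepsilon)$. Enumerate their likelihood ratios as $E_1,E_2,\dots$. The test rejects when
$$\sum_{k\ge0}2^{-k-1}E_k\ge e^{(1-\eta_0)F}.$$
It has the required level by Markov's inequality.

### 4.2. Proof of Theorem 3.2(i)

Take any sequence $P\in\mathcal P_\varepsilon$ and a small $\eta>0$. Since $F\to\infty$, it suffices to find a subsequence and a fixed $k$ such that $\log E_k\ge(1-C\eta)F$ with probability tending to one. We pass to subsequences freely. In particular, we may assume one of two cases.

- **Case I:** $d\le4$, or $d\ge5$ and $N/n_*\to\infty$.
- **Case II:** $d\ge5$ and $N=O(n_*)$. Here $mN\varepsilon^d$ is of the same order as $F$, and $N\varepsilon^d\to0$.

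**Step 1: Intermediate scales carry little cost.** If $\sup_j\Delta_j(P)/\zeta_j$ is unbounded, Lemma 4.1 shows that $k=0$ works. So assume $\Delta_j(P)\le C_0\zeta_j$ for all $j$, with $C_0$ fixed. Lemma 2.1 gives
$$\mathsf W(P_J,P_{j_0})\lesssim C_0^{1/2}\Big(\varepsilon\sum_{j>j_0}2^{-j}(1+j)^{1/2}+R\Big),\qquad R=\Big(\frac F{mN}\Big)^{1/4}\sum_{1\le j\le J}\ell_j^{1/4}2^{j(d/4-1)}.$$
Since $F\le\lambda m\varepsilon^2/2$, we have $N\varepsilon^2\to\infty$. For fixed $r$, eventually
$$\frac R\varepsilon\lesssim\begin{cases}(N\varepsilon^2)^{-1/4},&d\le3,\\ (N\varepsilon^2)^{-1/4}\log^{5/4}(1/\varepsilon),&d=4,\\ \min\{1,n_*/N\}^{1/4}(1+|r|)^{1/4}2^{-r(d/4-1)},&d\ge5.\end{cases}$$
Choose $j_0$ large. In Case I choose $r$ so negative that $\sqrt d\,h\le\eta\varepsilon$. In Case II choose $r$ large and positive. (Step 5 places further lower bounds on $j_0$, and then on $r$.) In both cases, eventually
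$$\mathsf W(P_J,P_{j_0})\le\eta\varepsilon.\tag{4.1}$$

**Step 2: Relative positions are uniform.** Suppose the $P$- and $Q$-probabilities of some set $\{x\in G,\ \varsigma(x)\in G'\}$ differ by a fixed amount along a subsequence. A position score with small $c$ of the appropriate sign then has log-likelihood ratio with mean of order $m$ and variance $O(m)$. This suffices, since $m\gg F$.

We may therefore assume that, for $X\sim P$,
$$\text{the law of }(X,\varsigma(X))\text{ converges to }Q\otimes\mu\text{ on products of dyadic cubes}.\tag{4.2}$$
Expectations of uniform limits of dyadic step functions then converge as well.

**Step 3: The coarse and fine costs add in squares.** Since $\zeta_{j_0}=O(\varepsilon^2)$, we have $P_{j_0}=(1+\varepsilon\theta_\varepsilon)Q$ with $\theta_\varepsilon$ bounded in a finite-dimensional space. Assume $\theta_\varepsilon\to\theta$, and put
$$v^2=\frac{\varepsilon^2Q\theta^2}{\lambda},\qquad U^2=\sum_{B\in\mathcal D_J}\mathsf W^2\big(P|_B,\,P(B)Q(\cdot\mid B)\big).$$
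We claim that eventually
$$U^2+v^2\ge(1-C\eta)\varepsilon^2.\tag{4.3}$$

First, there is a smooth vector field $V$, compactly supported in the open cube, with
$$Q|V|^2\le Q\theta^2/\lambda,\qquad\|\theta+q^{-1}\operatorname{div}(qV)\|_{L^2(Q)}\le\eta .$$
This is clear if $\theta=0$. If it failed for some $\theta\ne0$, the Hahn–Banach theorem would give $f\in L^2(Q)$ with $Q(f\theta)>\sup_V\int f\operatorname{div}(qV)\,d\mu$, the supremum being over fields that satisfy the first bound. Finiteness of the supremum forces $f\in H^1$, and its value is then $(Q\theta^2\,Q|\nabla f|^2/\lambda)^{1/2}$. Since $Q\theta=0$, this contradicts the definition of $\lambda$.

For $Y\sim Q$, the density of $Y+\varepsilon V(Y)$ is $q-\varepsilon\operatorname{div}(qV)+o(\varepsilon)$ uniformly. By (W1), its law is within $C\eta\varepsilon$ of $P_{j_0}$. Couple $X\sim P$ and $X'\sim P_J$ optimally within each cube of $\mathcal D_J$, so that $\mathbb E|X-X'|^2=U^2$. By (4.1) and gluing, we may also arrange that $\|X'-Y-\varepsilon V(Y)\|_{L^2}\le C\eta\varepsilon$. Hence
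$$\varepsilon\le\|X-Y\|_{L^2}\le\|X-X'+\varepsilon V(Y)\|_{L^2}+C\eta\varepsilon .$$
Now $X-X'=h(\varsigma(X)-\varsigma(X'))$, and both $X-Y$ and $X'-Y$ tend to zero in $L^2$. Therefore
$$\mathbb E[(X-X')\cdot V(Y)]=h\big(\mathbb E[\varsigma(X)\cdot V(X)]-\mathbb E[\varsigma(X')\cdot V(X')]+o(1)\big).$$
The two expectations have the same limit, by (4.2) and the continuity of $q$. So this term is $o(\varepsilon)$, and expanding the square proves (4.3).

The log-likelihood ratio of a pair score with $g=0$ is
$$T_0=\varepsilon\sum_{t>0}\theta'(X_t)-mQ(e^{\varepsilon\theta'}-1).$$
It has mean $m\varepsilon^2(Q(\theta\theta')-Q\theta'^2/2+o(1))$ and variance $O(m\varepsilon^2)$. Take $\theta'$ close to $\theta$, and $\theta'=0$ if $\theta=0$. With probability tending to one,
$$T_0\ge(1-\eta)\lambda mv^2/2.\tag{4.4}$$
In Case I we have $U\le\eta\varepsilon$, so (4.3) and (4.4) finish the proof. From now on we are in Case II.

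**Step 4: Moments of the pair statistic.** For a pair score, $\log E(f)=T_0+\sum_{B\in\mathcal D_J}T_B$, with independent terms
$$T_B=\sum_{t>0,\,X_t\in B}g-\int_0^m\!\!\int_Be^{\varepsilon\theta'}(e^g-1)\,dQ\,dt .$$
Here $g$ abbreviates the second term of the score.

Let $p=P(B)$. The cube $B$ has been visited before time $t$ with probability $1-e^{-(n+t)p}$. Define
$$a_B=\frac1{mNp}\int_0^m\big(1-e^{-(n+t)p}\big)\,dt,$$
with $a_B=1$ if $p=0$. Then
$$1-Np\le a_B\le1,\qquad p\,a_B\ge\frac{1-e^{-Np}}{2N}.\tag{4.5}$$
Given the arrival times in $B$, the locations are i.i.d. with law $P(\cdot\mid B)$. Thus
$$\mathbb ET_B=mNa_B\Big[\iint_{B^2}g\,P(dx^-)P(dx)-\iint_{B^2}e^{\varepsilon\theta'}(e^g-1)\,P(dx^-)Q(dx)\Big].\tag{4.6}$$

To bound the variance, let $M_0$ and $M_1$ be the training and online counts in $B$. The number of online points with a predecessor is $R_B=M_1-\mathbb 1\{M_0=0,M_1\ge1\}$, and $\mathbb ER_B=mNa_Bp^2$. If $Np\le1$, the bound $R_B^2\le M_1^2M_0+M_1(M_1-1)$ gives $\mathbb ER_B^2\lesssim mNp^2$. If $Np>1$, then $\operatorname{Var}R_B\le4mp$. By (4.5), $\operatorname{Var}R_B\lesssim\mathbb ER_B$ in both cases.

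Given the arrival times, the $R_B$ summands $g$ are bounded, identically distributed and 1-dependent. Their sum therefore has variance $O(\mathbb ER_B)$. The integral in $T_B$ has second moment $O(h^{2d}m^2Np)$, and $mh^d\to0$. With $S=h^{-d}\sum_Ba_BP(B)^2$, we obtain
$$\operatorname{Var}\sum_BT_B=O\big(mNh^d(1+S)\big).\tag{4.7}$$

If $S$ is unbounded, take $g\equiv1$ and $\theta'=0$. Along a subsequence the mean is $mNh^d(S-O(1))\gg F$, and (4.7) finishes the proof.

So assume $S=O(1)$. For fixed $c>0$, (4.5) shows that the cubes with $NP(B)>c$ have total mass $O(Nh^d)=o(1)$. On the other cubes $a_B\ge1-c$. Hence
$$\sum_B(1-a_B)P(B)\to0.\tag{4.8}$$

**Step 5: The pair statistic pays for the fine cost.** Fix $b$ with $2^{-b}h^2\le\eta\varepsilon^2$. For $i\in\mathcal D_b$ let $B_i=\{x\in B:\varsigma(x)\in i\}$. Let $z_B$ be the measure on $\mathscr X$ whose density on $i$ is the constant
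$$z_B(i)=\sqrt{a_B}\;2^{bd}\,P(B_i)/Q(B).$$
For $G\in\mathcal D_{j_0}$, draw a cube $B\subset G$ with probability proportional to $Q(B)^2$, and write $\mathbb E_G$ for the expectation over this draw. Note that
$$h^{-d}\sum_{B\subset G}Q(B)^2\to A_G:=\int_Gq^2\,d\mu.$$
By (4.2) and (4.8), $\mathbb E_Gz_B(i)\to1$. Since $S=O(1)$, we may assume that $\mathbb E_G[z_B(i)z_B(i')]\to\rho_G(i,i')<\infty$.

Dividing each $z_B(i)$ by its mean gives an admissible random measure $\xi_G$ with
$$H(\xi_G)\to H_G:=2^{-2bd}\sum_{i,i'}\Phi(\rho_G(i,i')).$$
Define $u\ge0$ by $Ku^d=h^d\sum_GA_GH_G$. By (4.6),
$$\sum_B\mathbb ET_B=mNh^d\Big(\sum_GA_G\,2^{-2bd}\sum_{i,i'}\big[\rho_Gg_G-e^{g_G}+1\big](i,i')+o(1)\Big).$$
We have $\sup_g(\rho g-e^g+1)=\Phi(\rho)$ and $mNh^d=O(F)$. So by (4.7), a suitable rational $g$ gives, with probability tending to one,
$$\sum_BT_B\ge mNKu^d-\eta F.\tag{4.9}$$

It remains to show that
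$$u^2+v^2\ge(1-C\eta)\varepsilon^2.\tag{4.10}$$
By Definition 3.1, there is $t_0=t_0(\eta)>0$ such that $w(\xi)\le(1+\eta)(H(\xi)/\kappa_d)^{2/d}$ for all admissible $\xi$ with $H(\xi)\le t_0$. In Step 1, take $r$ so large that $h^dt_0\min_GA_G\ge K\varepsilon^d$. If some $H_G\ge t_0$, then $u\ge\varepsilon$ and (4.10) holds.

Suppose now that all $H_G<t_0$. In the definition of $U^2$, spread $P$ uniformly over each $B_i$. This changes $U^2$ by at most $C2^{-b}h^2$. Next replace $Q(\cdot\mid B)$ by the uniform law and insert the factors $\sqrt{a_B}$. By (W2) and (4.8), this changes $U^2$ by $o(h^2)$. If $j_0$ is so large that $q$ varies by a factor at most $1+\eta$ on each $G$, then eventually
$$\begin{aligned}U^2&\le h^2\sum_BQ(B)\,\mathsf W^2(z_B,|z_B|\mu)+C\eta\varepsilon^2\\ &\le(1+\eta)h^2\sum_GQ(G)\,w(\xi_G)+C\eta\varepsilon^2\\ &\le(1+\eta)^2h^2\sum_GQ(G)(H_G/\kappa_d)^{2/d}+C\eta\varepsilon^2 .\end{aligned}$$
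Hölder's inequality gives
$$\sum_GQ(G)H_G^{2/d}\le\Big(\sum_GA_GH_G\Big)^{2/d}\Big(\sum_GQ(G)^{\frac d{d-2}}A_G^{-\frac2{d-2}}\Big)^{1-2/d}.$$
The last sum tends to $Z$ as $j_0\to\infty$. For large $j_0$ we conclude that $U^2\le(1+C\eta)u^2+C\eta\varepsilon^2$, and (4.10) follows from (4.3).

Combining (4.4), (4.9), (4.10) and (3.1) gives $\log E(f)\ge(1-C\eta)F$ with probability tending to one. ∎

## 5. Least Favorable Distributions

We tile the cube with independent copies of a nearly extremal random measure from Definition 3.1. The transport cost of a tiling can be smaller than the sum of the costs of its tiles, because mass may cross between tiles. We control this with the boundary transport cost of Figalli and Gigli (2010).

For finite measures $\alpha,\beta$ on a cube $B$, with $d_B$ the distance to $\partial B$, let
$$\mathsf{Wb}_B^2(\alpha,\beta)=\inf_\pi\Big\{\int|x-y|^2d\pi+(\alpha-\pi_1)d_B^2+(\beta-\pi_2)d_B^2\Big\}.$$
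The infimum is over measures $\pi$ on $B\times B$ with marginals $\pi_1\le\alpha$ and $\pi_2\le\beta$. This cost also satisfies (W2).

For any partition of $\mathscr X$ into cubes and any measures of equal mass on $\mathbb R^d$,
$$\mathsf W^2(\alpha,\beta)\ge\sum_B\mathsf{Wb}^2_B(\alpha|_B,\beta|_B).\tag{5.1}$$
Indeed, restrict a coupling to each $B\times B$. If $x\in B$ and $y\in B'\ne B$, then $|x-y|^2\ge d_B(x)^2+d_{B'}(y)^2$. If one point lies outside $\mathscr X$, the same holds with its term omitted.

**Lemma 5.1.** *Let $d\ge5$ and $\eta>0$. There is an admissible $\xi$, with density between two positive constants, such that $\bar w:=\mathbb E\,\mathsf{Wb}^2_{\mathscr X}(\xi,\mu)$ satisfies*
$$0<H(\xi)\le(1+\eta)\kappa_d\,\bar w^{\,d/2}.$$

The proof is in Appendix C. The analogous equality of boundary and ordinary constants in random matching was raised by Barthe and Bordenave (2013). Results of this type are proved by Huesmann, Goldman, and Trevisan (2024) and, for stationary random measures, by Huesmann and Wachtel (2026). We need a version for a minimizing sequence of nonstationary laws, and give a direct argument.

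*Proof of Theorem 3.2(ii).* Fix a small $\eta>0$. If $d\ge5$, it suffices to treat subsequences along which $N/n_*\to z\in[0,\infty]$. Choose constants $u,v\ge0$ with $u^2+v^2=1+\eta$ as follows. If $d\le4$ or $z=\infty$, take $u=0$. Otherwise take $u^2=(1+\eta)\min\{1,z^{-2/(d-2)}\}$. By (3.1), eventually
$$m\big(\lambda v^2\varepsilon^2/2+NKu^d\varepsilon^d\big)\le(1+C\eta)F,\tag{5.2}$$
where the second term is absent if $u=0$. If $u>0$, then $N\varepsilon^d\to0$.

**Step 1: The prior.** Take a smooth $f$ with $Qf=0$, $Q|\nabla f|^2=1$ and $Qf^2\ge1/((1+\eta)\lambda)$. Put $\theta=vf/Qf^2$ and $\tilde Q=(1+\varepsilon\theta)Q$.

If $u=0$, let $\Xi\equiv1$. If $u>0$, take $\xi$ from Lemma 5.1 and define $c$ by $c^2Z\bar w=u^2$. Partition $\mathscr X$ into cubes $B$ with sides
$$h_B=(1+o(1))\,c\,\varepsilon\,q(x)^{-1/(d-2)},\quad\text{uniformly for }x\in B.$$
Such a partition is obtained by subdividing each cell of a grid of mesh about $\sqrt\varepsilon$. It satisfies
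$$\sum_BQ(B)h_B^2\sim c^2\varepsilon^2Z,\qquad\sum_BQ(B)^2\sim c^d\varepsilon^dZ.\tag{5.3}$$
On each $B$, let $\Xi$ be the density of an independent copy $\xi_B$ of $\xi$, evaluated at the relative position in $B$.

Set $\Lambda=\Xi\,\tilde Q$ and $P=\Lambda/|\Lambda|$. When $u>0$, the variances of $|\Lambda|$ and $\Lambda f$ are $O(\varepsilon^d)$. In all cases, therefore, $|\Lambda|=1+o_{\mathbb P}(\varepsilon)$ and $Pf=\varepsilon v+o_{\mathbb P}(\varepsilon)$.

**Step 2: The prior concentrates on $\mathcal P_\varepsilon$.** Given $P$, let $(X,Y)$ be an optimal coupling of $P$ and $Q$. Let $Q'$ be the law of $Y+\varepsilon v\nabla f(Y)$. Then
$$\mathsf W^2(P,Q)=\mathbb E|X-Y-\varepsilon v\nabla f(Y)|^2+2\varepsilon v\,\mathbb E[\nabla f(Y)\cdot(X-Y)]-\varepsilon^2v^2 .$$
By Taylor's formula, the second expectation is $Pf+O(\mathsf W^2(P,Q))$. Hence
$$(1+O(\varepsilon))\,\mathsf W^2(P,Q)\ge\mathsf W^2(P,Q')+\varepsilon^2v^2-o_{\mathbb P}(\varepsilon^2).$$
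We have $\|Q'-Q\|\to0$, and $q$ is asymptotically constant on each tile. For $u>0$, (5.1), (W2), the law of large numbers and (5.3) give
$$\mathsf W^2(P,Q')\ge\sum_BQ(B)h_B^2\,\mathsf{Wb}^2_{\mathscr X}(\xi_B,\mu)-o_{\mathbb P}(\varepsilon^2)=u^2\varepsilon^2-o_{\mathbb P}(\varepsilon^2).$$
Since $u^2+v^2>1$, we have $P\in\mathcal P_\varepsilon$ with probability tending to one.

**Step 3: The likelihood ratio.** Let $n'=n+\eta N$, $m'=(1+\eta)m$ and $N'=n'+m'/2$. Under $\mathbb P_1$, draw $\Lambda$ and then a Poisson process on $[-n',m']\times\mathscr X$ with intensity $dt\otimes\Lambda$. Under $\mathbb P_0$, replace its part after time zero by an independent process with intensity $dt\otimes Q$.

Let $\hat\Xi_t(x)$ be the conditional mean of $\Xi(x)$ under $\mathbb P_1$, given the points before $t$. The likelihood formula for point processes (Brémaud, 1981) gives
$$\log\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_{t>0}\log(1+\varepsilon\theta(X_t))+\sum_B\Gamma_B,$$
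where
$$\Gamma_B=\sum_{t>0,\,X_t\in B}\log\hat\Xi_t(X_t)-\int_0^{m'}\!\!\int_B(\hat\Xi_t-1)\,d\tilde Q\,dt .$$
All moments below are under $\mathbb P_1$.

The first sum vanishes if $v=0$. Otherwise its mean is $m'\varepsilon^2(Q\theta^2/2+o(1))$, where $Q\theta^2\le(1+\eta)\lambda v^2$. Its variance is $O(m\varepsilon^2)=O(F)$, since the randomness of $\Lambda$ adds only $O(m^2\varepsilon^{d+2})$ when $u>0$.

The terms $\Gamma_B$ are present only when $u>0$, and they are independent. Let $s=N\varepsilon^d\to0$. If the earlier points in $B$ are $x_1,\dots,x_k$, Bayes' formula gives
$$\hat\Xi_t(x)=\frac{\mathbb E[\Xi(x)\,e^{-(n'+t)\Lambda(B)}\prod_i\Xi(x_i)]}{\mathbb E[e^{-(n'+t)\Lambda(B)}\prod_i\Xi(x_i)]},\qquad x\in B.$$
There are three possibilities.

- If $k=0$, then $\hat\Xi_t=1+O(s)$, so $\Phi(\hat\Xi_t)=O(s^2)$.
- If $k=1$, then $\hat\Xi_t(x)$ is the pair density of $\xi$ at the relative positions of $x_1$ and $x$, up to $O(s)$. This case has probability element $(1+O(s))(n'+t)\tilde Q(dx_1)$.
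- The case $k\ge2$ has probability $O(s^2)$.

The compensator of $\Gamma_B$ is $A_B=\int_0^{m'}\!\int_B\Phi(\hat\Xi_t)\,d\tilde Q\,dt$. It follows that
$$\mathbb E\Gamma_B=\mathbb EA_B=m'N'Q(B)^2(H(\xi)+o(1)).$$
Because $\hat\Xi_t$ lies between two positive constants, the martingale $\Gamma_B-A_B$ has variance
$$\mathbb E\int_0^{m'}\!\!\int_B\hat\Xi_t\log^2\hat\Xi_t\,d\tilde Q\,dt=O(\mathbb EA_B).$$
Also $0\le A_B=O(m\varepsilon^d)=O(1)$, so $\operatorname{Var}\Gamma_B=O(\mathbb EA_B)$.

By (5.3) and Lemma 5.1, $\sum_B\mathbb E\Gamma_B\le(1+\eta+o(1))\,m'N'Ku^d\varepsilon^d$. With (5.2) and Chebyshev's inequality, this yields
$$\mathbb P_1\Big(\log\frac{d\mathbb P_1}{d\mathbb P_0}>(1+C\eta)F\Big)\to0 .$$

**Step 4: Conclusion.** Apply a block test of level $e^{-(1+\eta_0)F}$ to the first $n$ training points and the first $m$ online points, accepting the null if there are too few. Its rejection probability under $\mathbb P_0$ is at most its level. Under $\mathbb P_1$ it is therefore at most
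$$o(1)+e^{(1+C\eta)F}e^{-(1+\eta_0)F},$$
which tends to zero for small $\eta$. With probability tending to one there are enough points, and given $\Lambda$ their locations are i.i.d. with law $P$. By Step 2, the power of the test tends to zero. ∎

## 6. Conclusion

We determined the first-order minimax delay for detecting a small Wasserstein change from a positive $C^1$ density on the cube, when the mean time to false alarm is large compared with the delay. Labeled data have no first-order minimax value for $d\le3$. For $d\ge5$ their value is described by the function $e_d$ at the scale $n_*\asymp\varepsilon^{-(d-2)}$.

Several questions remain. The range $n\varepsilon^2+L=O(\log^5(1/\varepsilon))$ in dimension four is not covered. The constant $\kappa_d$ is characterized variationally but not evaluated. Our test is a countable mixture that uses the value of $\varepsilon$, and we make no claim about its computational cost or its performance on small samples. Finally, we assumed that the training data come from the true post-change distribution, and the effect of a mismatch is open.

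## Appendix A: Proofs of Lemmas 2.1 and 3.1

*Proof of Lemma 2.1.* The first bound follows by transporting within cubes.

For the second, fix $B\in\mathcal D_{j-1}$ with $P(B)>0$. Let $p_i,q_i$ be the masses of its children, and put $s=\sum_i|p_i-q_i|$. Then $|p_i-P(B)q_i/Q(B)|\le\min\{2s,P(B)\}$ and $q_i/Q(B)\gtrsim1$. By (W1),
$$\mathsf W^2(P_j|_B,P_{j-1}|_B)\lesssim4^{-j}\min\{s^2/P(B),\,P(B)\}.$$
Treating $P(B)\ge Q(B)/2$ and $P(B)<Q(B)/2$ separately shows that the minimum is at most $3s^2/(P(B)+Q(B))$. By Cauchy–Schwarz, this is at most $3\sum_i(p_i-q_i)^2/(p_i+q_i)$. Summing over $B$ completes the proof. ∎

*Proof of Lemma 3.1.* Let $0\le i\le j$, $k=2^{id}$ and $A=\bigcup_{B\in\mathcal D_i}B\times B$, a set of measure $1/k$. Since $\Phi(t)\ge\Phi(1+|t-1|)$, Jensen's inequality gives
$$\Phi\Big(1+k\iint_A|\rho-1|\Big)\le k\sigma^d\le1.$$
Thus $k\iint_A|\rho-1|\lesssim(2^i\sigma)^{d/2}$, and $i=0$ gives the first estimate. Moreover,
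$$\mathbb E\Delta_i(\xi)\le k\sum_B\operatorname{Var}\xi(B)=k\iint_A(\rho-1)\lesssim(2^i\sigma)^{d/2}.$$
Since $\xi_0=|\xi|\mu$, Lemma 2.1 and Minkowski's inequality give
$$\big(\mathbb E\,\mathsf W^2(\xi_j,|\xi|\mu)\big)^{1/2}\lesssim\sum_{i\le j}2^{-i}(2^i\sigma)^{d/4}\lesssim\sigma(2^j\sigma)^{d/4-1},$$
where the last step uses $d>4$. Taking $2^{-j}\asymp\sigma$ shows that $w(\xi)\lesssim\sigma^2$, so $\kappa_d>0$.

For finiteness, choose one of two halves of each $B\in\mathcal D_j$ independently and uniformly, and let $\xi$ have density 2 on the chosen halves. Then $H(\xi)=2^{-jd}\log2$, and filling the empty halves costs $w(\xi)\gtrsim4^{-j}$. ∎

## Appendix B: Proof of Lemma 4.1

We drop the index $j$. In this proof $p=P(B)$ and $q=Q(B)$, and sums run over $B\in\mathcal D_j$. Put
$$\bar y=\mathbb Ey=1+\frac{s(p-q)}q,\qquad\bar f=1-\frac1{\bar y},\qquad e=\frac{\operatorname{Var}y}{\bar y^2}=\frac{s^2p}{Nq^2\bar y^2},\qquad A=\sum(p-q)\bar f .$$
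Then
$$A=s\sum\frac{(p-q)^2}{(1-s)q+sp}\ge s\Delta\gg s\zeta.$$
Since $ms\zeta\gtrsim\ell F$, it suffices to show that $\log E(f)\ge mA/4$ with probability tending to one. Note that $\zeta\to0$ because $\Delta\le2$, and that $s/(Nq)\lesssim\zeta$.

We have $y,\bar y\ge7/8$ and
$$f-\bar f=\frac{y-\bar y}{y\bar y}=\frac{y-\bar y}{\bar y^2}-\frac{(y-\bar y)^2}{y\bar y^2}.$$
Hence $|\mathbb Ef-\bar f|\le2e$ and $\mathbb E(f-\bar f)^2\le2e$. Direct substitution gives
$$\sum qe\lesssim s\zeta=o(A),\qquad\sum|p-q|e\lesssim\zeta\sum p|\bar f|\lesssim\zeta(A+s)=o(A),$$
and
$$\sum q\bar f^2\le A/7,\qquad\sum p\bar f^2\le2A,\qquad(p-q)^2e=p\bar f^2/N .$$

Let $M'$ be the count in $B$ during $(m/2,m]$. Since $|f|\le1$, we have $\exp(f)-1\le f+f^2$, and so
$$\frac2m\log E(f)\ge A+\sum(p-q)(f-\bar f)+\sum f\Big(\frac{2M'}m-p\Big)-\sum qf^2 .$$
The first sum has mean $o(A)$ and variance $O(A/N)$. The second has mean zero and variance $(2/m)\sum p\,\mathbb Ef^2=O(A/m)$. Both are $o_{\mathbb P}(A)$, because $mA\to\infty$ and $N\ge m/2$. The last sum is at most $2A/7+2\sum q(f-\bar f)^2=2A/7+o_{\mathbb P}(A)$. The right side is thus at least $5A/7-o_{\mathbb P}(A)$, which proves the lemma. ∎

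## Appendix C: Proof of Lemma 5.1

Take a sequence of admissible $\xi$ with $\sigma=H(\xi)^{1/d}\to0$ and $H(\xi)/w(\xi)^{d/2}\to\kappa_d$. Then $w(\xi)\asymp\sigma^2$. Write $M=|\xi|$, $W=\mathsf W(\xi,M\mu)$ and $T=\mathsf{Wb}^2_{\mathscr X}(\xi,\mu)$. We first show that
$$\mathbb ET\ge w(\xi)-o(\sigma^2).\tag{C.1}$$
In doing so we may assume that $\mathbb ET\le w(\xi)$.

**Step 1: The Kantorovich potential is small.** By Lemma 3.1, every fixed bounded $f$ satisfies
$$\mathbb E(\xi f-\mu f)^2=O(\sigma^{d/2})=o(\sigma^2).\tag{C.2}$$
Let $\Omega_0=\{1/2\le M\le2\}$. Off $\Omega_0$ we have $W^2\le dM\lesssim(M-1)^2$, so $\mathbb E[W^2;\Omega_0^c]=o(\sigma^2)$. On $\Omega_0$ we have $W^4\lesssim16^{-j}+\mathsf W^2(\xi_j,M\mu)$. Taking $2^{-j}\asymp\sigma^{3/4}$ in Lemma 3.1 gives $\mathbb E[W^4;\Omega_0]=o(\sigma^2)$.

Let $\pi(dx,dy)$ be an optimal coupling of $\xi$ and $M\mu$. Kantorovich duality (Villani, 2003) provides $2\sqrt d$-Lipschitz functions $\varphi,\psi$ with $\mu\varphi=0$ and $\psi(x)=\min_y\{\varphi(y)+|x-y|^2\}$, such that $\pi$-almost everywhere
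$$\psi(x)-\varphi(y)=|x-y|^2,\qquad\nabla\varphi(y)=2(x-y).$$
In particular, $\|\psi\|_\infty\le\|\varphi\|_\infty$ and $M\mu|\nabla\varphi|^2=4W^2$.

Let $f$ be a nonconstant Neumann eigenfunction of the Laplacian on $\mathscr X$, that is, a product of cosines, with eigenvalue $\lambda_f$. Taylor's formula gives
$$\xi f=\int(f(x)-f(y))\,d\pi=\tfrac12M\lambda_f\,\mu(f\varphi)+O(W^2).$$
By (C.2), $\mathbb E[(\mu(f\varphi))^2;\Omega_0]=o(\sigma^2)$. The modes with eigenvalue above any level $R$ contribute at most $C\sigma^2/R$ to $\mathbb E[\mu\varphi^2;\Omega_0]$. Hence
$$\mathbb E[\mu\varphi^2;\Omega_0]=o(\sigma^2).\tag{C.3}$$

Because $\varphi$ is uniformly Lipschitz, (C.3) implies $\mathbb P(\Omega_0,\ \|\varphi\|_\infty>c)=o(\sigma^2)$ for every fixed $c>0$. Letting $c\to0$ slowly, the event $\Omega=\Omega_0\cap\{\|\varphi\|_\infty\le c\}$ satisfies $\mathbb E[W^2;\Omega^c]=o(\sigma^2)$.

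**Step 2: A weighted comparison.** Let $\chi:\mathscr X\to[0,1]$ be a fixed Lipschitz function and let $M'\in\{1,M\}$. Let $\pi'$ have marginals $\xi-\alpha$ and $M'\mu-\beta$, with $\alpha,\beta\ge0$, and put $W'^2=\int|x-y|^2d\pi'$. Since $\psi(x)-\varphi(y)\le|x-y|^2$,
$$\int\chi(x)|x-y|^2d\pi'\ge(\xi-\alpha)(\chi\psi)-(M'\mu-\beta)(\chi\varphi)-\int(\chi(x)-\chi(y))\varphi(y)\,d\pi' .$$
For $\pi$ itself, with $M'=M$ and $\alpha=\beta=0$, this is an equality. Subtracting and using Cauchy–Schwarz, we find that on $\Omega$,
$$\int\chi(x)|x-y|^2d(\pi-\pi')\le c\,(\alpha+\beta)\chi+O\big((\mu\varphi^2)^{1/2}(|M-1|+W+W')\big).\tag{C.4}$$
By (C.2) and (C.3), the last term has expectation $o(\sigma^2)$ on $\Omega$ whenever $\mathbb EW'^2=O(\sigma^2)$.

Fix a small $a>0$. Take $\chi=0$ within distance $a$ of $\partial\mathscr X$, and $\chi=1$ at distance at least $2a$. We apply (C.4) twice.

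For the interior, let $\pi'$ be optimal for $T$. Then $W'^2\le T$ and $(\alpha+\beta)\chi\le T/a^2$. Since $c\to0$,
$$\mathbb E\Big[\int\chi(x)|x-y|^2d\pi;\ \Omega\Big]\le\mathbb ET+o(\sigma^2).$$

For the boundary layer, use the weight $1-\chi$. Let $\pi'$ move $\xi$ to $\xi_j$ within dyadic cubes, and then move $\xi_j$ optimally to $M\mu$, where $2^{-j}\asymp\sigma a^{-1/4}$. Here $\alpha=\beta=0$ and $\mathbb EW'^2=O(\sigma^2)$. Since $\mathbb E\,\xi(1-\chi)\lesssim a$, Lemma 3.1 gives
$$\mathbb E\int(1-\chi(x))|x-y|^2d\pi'\lesssim a4^{-j}+\sigma^2(2^j\sigma)^{d/2-2}\lesssim a^{1/8}\sigma^2 .$$

Adding the two estimates yields $w(\xi)\le\mathbb ET+Ca^{1/8}\sigma^2+o(\sigma^2)$. As $a$ is arbitrary, (C.1) follows.

**Step 3: Bounded densities.** By (C.1), we can fix $\xi$ with $0<H(\xi)\le1$ and $H(\xi)<(1+\eta)\kappa_d(\mathbb ET)^{d/2}$. Replacing $\xi$ by $\xi_b$ does not increase $H$, by Jensen's inequality. It moves mass by at most $\sqrt d\,2^{-b}$, so it changes $\mathbb ET$ by $O(2^{-b})$. Fix $b$ large enough to preserve the strict inequality.

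The density of $\xi_b$ is a finite random vector with finite second moments. Clip its coordinates to $[1/R,R]$ and divide each by its mean. As $R\to\infty$ the resulting vector converges in $L^2$ to the original one, so $H$ converges, and $\mathbb ET$ converges by (W2). A large $R$ therefore gives the required measure. Its pair entropy is positive because $\mathbb ET>0$. ∎
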